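\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bm}{{\mathbf m}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cA}{{\cal A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\centerline{\large\bf Magnetoresistance and Weak Antilocalization in the}
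\centerline{\large\bf Two Dimensional Anderson Model at Small Disorder}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
The Anderson model on the square lattice, with a Gaussian potential of small strength $\la$, is placed in a uniform magnetic field of size $O(\la^4)$ and a uniform spin-orbit field of size $O(\la^2)$. The energy lies inside the band, off its centre, and the spectral resolution satisfies $\la^{2+\kappa}\le\eta\le O(\la^2)$ for a small $\kappa>0$. The resulting change of the Kubo conductivity is computed up to an error $\la^{1/5}$. It is a sum over closed random flights, weighted by the trace of their squared holonomy. For $\eta\ll\la^2$ in this range, this proves the Hikami--Larkin--Nagaoka formula for the magnetoconductance and its change of sign at strong spin-orbit coupling. On cylinders of circumference at least $\la^{-2}\log^2\la$ it proves the Altshuler--Aronov--Spivak oscillations, whose period is half a flux quantum.

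\section{Introduction}

The subject of this paper is the response of the conductivity of a weakly disordered two dimensional system to a magnetic or spin-orbit field. The main result is an asymptotically exact formula for this response. The Hamiltonian is that of Anderson \cite{And},
$$
H=K+\la V ,
$$
where $K$ is the nearest neighbour hopping, which carries the field, and the $V(x)$ are independent standard Gaussian variables.

At small $\la$ the conductivity is of order $\la^{-2}$. It was argued in 1979 that the interference between a closed path and its time reverse lowers it, and that this is the onset of localization in two dimensions \cite{AALR,GLK}. The correction is measured by applying a field, which spoils the interference long before it bends the trajectories. Three predictions were made. A magnetic field raises the conductivity according to a universal digamma function \cite{HLN,AKLL}. Strong spin-orbit coupling multiplies this effect by $-1/2$ \cite{HLN,ILP}. On a cylinder, the conductivity oscillates in the enclosed flux with half the Aharonov--Bohm period \cite{AAS}. All three have been observed; see \cite{Berg} for a review.

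The mathematical theory has concentrated on the spectral type and on the leading order of transport. The Boltzmann equation was derived in \cite{Spo,EY}, and diffusion slightly beyond the kinetic time in \cite{ESY} for $d\ge3$. Black, Drogin and Hern\'andez \cite{BDH} proved time averaged diffusion on $\ZZ^2$ almost up to the time $\la^{-2-2/13}$. For uniformly distributed potentials, recent preprints announce pure point spectrum for $d=2$ and absolutely continuous spectrum for $d\ge3$ at weak disorder \cite{OAI}; see \cite{YangYin,Gao} for further developments in $d\ge 3$. The effects above are smaller than the conductivity by a factor $\la^2$, and none of these works resolves them.

Our starting point is the Flip Matrix Model of Bellissard, Magnen and Rivasseau \cite{BMR}, which grew out of \cite{MPR,Po}. In two dimensions a generic momentum transfer connects two pairs of points of the Fermi circle, $(p,p')$ and $(-p',-p)$. Near the Fermi level the potential is therefore a random matrix with an extra ``flip'' symmetry. This symmetry leaves the semi-circle law unchanged \cite{BMR,SSB,Alt}. One may then ask what it does change. The flip is time reversal, so it can be detected by breaking it with a field. We do this for the Anderson model itself, without the simplifications made in \cite{BMR}.

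The proof uses no expansion in powers of $V$. The retarded and advanced Green's functions are coupled through the current, following an idea of Nazarov \cite{Naz}. The disorder is switched on by a Brownian motion while the spectral parameter follows a characteristic, as in \cite{vSW,YY,YangYin}. Fluctuations are bounded by the Poincar\'e inequality and an $\ell^4$ norm of the resolvent, as in \cite{BDH}. The main new step is to show that the second derivative of the free energy along the flow is a single quartic term, and that this term obeys Wick's rule. Two of its three pairings do not feel the field. The third one is the flip.

\section{The Model in a Weak Field}

Let $a=(a_1,a_2)$ be a pair of Hermitian $n\times n$ matrices and let $B\in\RR$. Parallel transport along a segment of $\RR^2$ is given by
$$
u(x,y)=\exp\Big(i\,a\cdot(y-x)+\tfrac i2B\,x\wedge y\Big),\qquad x\wedge y=x_1y_2-x_2y_1 .
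$$
Thus $B$ is the magnetic flux per plaquette. For $n=2$ and traceless $a_j$, the field $a$ is a spin-orbit coupling of Rashba or Dresselhaus type. The lattice is $\ZZ^2/\cP$. For the {\em plane} $\cP=\{0\}$. For the {\em cylinder} of circumference $w$ we have $\cP=\{0\}\times w\ZZ$, and we then take $B=0$. On $\ell^2(\ZZ^2/\cP;\CC^n)$ we set
$$
(K\psi)(x)=-\sum_{|e|=1}u(x,x+e)\psi(x+e),\qquad G=(H-E-i\eta)^{-1}.
$$
The potential acts as a scalar on $\CC^n$. Let $J=i[K,X_1]$ be the current and $\cT(A)=\EE\tr A_{00}$ the trace per site. In units of $e^2/\hbar$, the Kubo conductivity is
$$
\sigma(a,B)=\frac1\pi\cT(J\im G\,J\im G)=\frac{\eta^2}{\pi}\sum_xx_1^2\;\EE\tr G_{0x}(G_{0x})^* .
$$
The parameter $2\eta$ plays the role of the dephasing rate. For any quantity $Z$ we write $\Delta Z$ for its value in the field $(a,B)$ minus its value in the field $(0,0)$.

The mean free path is of order $\la^{-2}$, and there are two regimes:
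\begin{enumerate}
\item For $\eta\sim\la^2$ the particle scatters a few times before it loses its phase. The answer depends on the shape of the Fermi curve.
\item For $\eta\ll\la^2$ it diffuses, and the answer is universal.
\end{enumerate}
Both are covered, under the following restrictions:
\begin{itemize}
\item The energy is fixed with $0<|E|<4$, so that the Fermi curve is curved.
\item The resolution is at least $\la^{2+\kappa}$, for a small $\kappa$ which is not made explicit. Nothing is claimed about the limit $\eta\to0$ at fixed $\la$.
\item The field turns the wave function by a bounded angle on the scale of the mean free path.
\end{itemize}

\section{The Loop Formula: notations and results}

Put $\xi(p)=-2\cos p_1-2\cos p_2-E$ and $v=\nabla\xi$. The Fermi curve $\Sigma=\{\xi=0\}$ is symmetric under $p\to-p$. Its curvature $\varkappa$ does not vanish, being proportional to $|E|(1-\cos p_1\cos p_2)$. Hence every $x\ne0$ can be written uniquely as
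$$
x=s_x\,v(p_x),\qquad s_x>0,\quad p_x\in\Sigma .
$$
The free density of states $\rho$ and a probability measure $\mu$ on $\Sigma$ are defined by $\rho\,d\mu=dl/(4\pi^2|v|)$. Let
$$
\gamma=\eta+\pi\rho\la^2,\qquad q=\pi\rho\la^2/\gamma .
$$
Let $f$ be the probability density of a free flight $s\,v(p)$, where $p$ has law $\mu$ and $s$ is an independent exponential variable of rate $2\gamma$.

A polygon $x_0=0,x_1,\dots,x_N$ in $\RR^2$ has steps $y_j=x_j-x_{j-1}$, velocities $v^j=v(p_{y_j})$ and holonomy $W=u(x_0,x_1)\cdots u(x_{N-1},x_N)$. It is closed if $x_N\in\cP$. Define
\begin{equation}\label{Phi}
\Phi=\sum_{N\ge3}\frac{q^N}{8\pi\gamma^2}\sum_{x_N\in\cP}\int\big(v^1_1+v^N_1\big)^2\big(n-\re\tr W^2\big)\prod_{j=1}^Nf(y_j)\;dx_1\cdots dx_{N-1}.
\end{equation}
Since $f\in L^1\cap L^{3/2}$ and $q<1$, the series converges by Young's inequality. Every term is nonnegative. The main result is:

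\begin{theorem}\label{main}
Let $0<|E|<4$, $n\ge1$ and $C_0\ge1$. There is $\kappa>0$ such that, if $0<\la<\kappa$ and
$$
\la^{2+\kappa}\le\eta\le C_0\la^2,\qquad |a_1|,|a_2|\le C_0\la^2,\qquad |B|\le C_0\la^4,
$$
then
$$
|\sigma(a,B)-\sigma(0,0)-\Phi|\le\la^{1/5}.
$$
This holds on the plane and, with $B=0$, on cylinders with $\la^{-2}\log^2\la\le w\le\la^{-3}$.
\end{theorem}

For a circular Fermi curve, formulas equivalent to (\ref{Phi}) were obtained from diagrams in \cite{GZ,DKG,Gol}, after the partial result of \cite{Kaw}.

For the second regime, introduce the diffusion constant and the dephasing length
$$
D=\frac{1}{2\pi\rho\la^2}\int v_1^2\,d\mu,\qquad L_\phi=\sqrt{D/2\eta}.
$$
The {\em diffusive limit} means $\la\to0$ and $\eta/\la^2\to0$, with the parameters in the range of Theorem \ref{main}. Let $X$ be a planar Brownian motion with variance $2$ per unit time in each coordinate, conditioned to return to $0$ at time $t$. Let $W_t$ be its holonomy in a field $(\alpha,b)$, given by the Stratonovich equation $dW=iW\circ(\alpha\cdot dX+\frac b2X\wedge dX)$ with $W_0=1$.

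\begin{theorem}\label{plane}
On the plane, in the diffusive limit with $L_\phi a\to\alpha$ and $L_\phi^2B\to b$,
$$
\Delta\sigma\;\longrightarrow\;\Phi_0(\alpha,b)=\frac1{4\pi^2}\int_0^\infty e^{-t}\;\EE\big(n-\re\tr W_t^2\big)\frac{dt}t .
$$
Let $\psi$ be the digamma function, and for $b\neq0$ put
$$
\Psi(b)=\frac1{4\pi^2}\Big[\psi\Big(\frac12+\frac1{4|b|}\Big)+\log4|b|\Big]>0 .
$$
\begin{enumerate}
\item[(i)] One has $\Phi_0(0,b)=n\Psi(b)$.
\item[(ii)] If $\alpha_1,\alpha_2$ are traceless and act irreducibly on $\CC^n$, then
$$
\lim_{\theta\to\infty}\big[\Phi_0(\theta\alpha,b)-\Phi_0(\theta\alpha,0)\big]=\iota\,\Psi(b).
$$
Here $\iota=1$, $0$ or $-1$ according as $\CC^n$ is a real, complex or quaternionic representation of the Lie algebra generated by $i\alpha_1,i\alpha_2$.
\end{enumerate}
\end{theorem}

Part (i) is the formula of \cite{HLN,AKLL}. For spin $1/2$ with $[\alpha_1,\alpha_2]\neq0$ one has $\iota=-1$. Part (ii) then turns $2\Psi$ into $-\Psi$, which is weak antilocalization.

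\begin{theorem}\label{cyl}
Let the cylinder enclose a flux $\varphi$, that is $a=(0,\varphi/w)$. In the diffusive limit with $w/L_\phi\to w_0\in(0,\infty)$,
$$
\Delta\sigma\;\longrightarrow\;\frac n{\pi^2}\sum_{k\ge1}K_0(kw_0)\,(1-\cos2k\varphi),
$$
where $K_0$ is the modified Bessel function.
\end{theorem}

This is the formula of \cite{AAS}. Gauge invariance alone gives the period $2\pi$ in $\varphi$, whereas the limit has period $\pi$.

Sections \ref{mf}--\ref{quartic} prove Theorem \ref{main}. The other two theorems are deduced from it in Section \ref{diff}.

\section{Mean field analysis}\label{mf}

\subsection{Conventions}

If Theorem \ref{main} failed for every $\kappa$, its conclusion would fail along a sequence with $\la\to0$ and $\eta=\la^{2+o(1)}$. We work along such a sequence. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\delta,k>0$ the event $|X|>\la^{-\delta}Y$ eventually has probability at most $\la^k$, uniformly in the remaining parameters. All random variables to which this is applied are bounded by a fixed power of $\la^{-1}$, so such bounds pass to expectations. We shall prove $\Delta\sigma-\Phi\prec\la^{1/4}$. The constants $c,C$ depend only on $E$, $n$ and $C_0$.

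From $GJG=i[X_1,G]$ one gets
\begin{equation}\label{kubo}
2\pi\sigma=\cT(JGJG^*)+\re\cT(K''G),\qquad K''_{xy}=(x_1-y_1)^2K_{xy}.
\end{equation}
We make each infinite direction periodic with period $L=\lceil\la^{-100}\rceil$, and we round $B$ to a multiple of $4\pi/L$. By the Combes--Thomas bound this changes (\ref{kubo}) by $O(\la)$. The rounding changes $\Phi$ by $O(\la)$ as well. On this torus the model is covariant in law under magnetic translations.

For a finite matrix, $|\cdot|$ is the operator norm. For a kernel $A$ with matrix entries and $r=1,2,\infty$, we denote by $\|A\|_r$ the largest $\ell^r$ norm of a row or column of $(|A_{xy}|)$. The norm of $A$ as an operator is $\|A\|\le\|A\|_1$.

\subsection{The generating function}

We double the space, with Pauli matrices $\tau_1,\tau_3$ acting on the new factor $\CC^2$. Let $\ep\in\CC$ with $|\ep|\le c_0\eta$, where $c_0$ is a small constant. By the contraction principle, the equation
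$$
\Gamma=\eta+\pi\rho\la^2\int\frac\Gamma\omega\,d\mu,\qquad\omega(p)=\sqrt{\Gamma^2-\ep^2v_1(p)^2},
$$
has a solution $\Gamma=\gamma+O(\la^{-2}|\ep|^2)$, which is analytic and even in $\ep$. Put
$$
m_0={\rm p.v.}\!\int\frac{dp}{4\pi^2\xi(p)},\qquad\bm=m_0+i\pi\rho\,\tau_3\int\frac\Gamma\omega\,d\mu .
$$
These do not depend on the field. Let $V_t(x)$ be independent standard Brownian motions. For $0\le t\le\la^2$ define
$$
\bH_t=K+V_t+\ep J\tau_1-E-i\eta\tau_3-(\la^2-t)\bm,\qquad\bG=\bG(t)=\bH_t^{-1}.
$$
Since $\|J\|\le2$, the Hermitian part of $i\tau_3\bH_t$ is at least
$$
\eta_t=\tfrac12\big(\eta+\pi\rho(\la^2-t)\big).
$$
Testing this on the columns of $\bG$, arguing likewise for the adjoint, and conjugating by exponential weights, we obtain
\begin{equation}\label{ward}
\|\bG\|\le\frac1{\eta_t},\qquad\sum_y\big(|\bG_{xy}|^2+|\bG_{yx}|^2\big)\le\frac{C|\bG_{xx}|}{\eta_t},\qquad|\bG_{xy}|\le\frac C{\eta_t}e^{-c\eta_t|x-y|}.
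\end{equation}
Gronwall's lemma will be used through the bound
\begin{equation}\label{gron}
\exp\Big(C\int_0^{\la^2}\frac{dt}{\eta_t}\Big)=(\gamma/\eta)^{C'}\prec1 .
\end{equation}

Let $F_t(\ep)$ be the expectation of $\Tr\log(i\tau_3\bH_t)$, with the principal branch, divided by the number of sites. It is analytic in $\ep$. At the final time its Taylor coefficient of order two is
\begin{equation}\label{coef}
[\ep^2]\,F_{\la^2}=-\cT(JGJG^*).
\end{equation}

\subsection{The mean field propagator}

Without field, $\bG(0)$ is the convolution with a $2\times2$ matrix $\bM(x)$. Its symbol is
$$
\widehat\bM(p)=\big(\xi-\la^2m_0-i\Gamma\tau_3+\ep v_1\tau_1\big)^{-1}=\sum_\pm\frac{\Pi_\pm(p)}{\xi-\la^2m_0\mp i\omega},
$$
with the complementary projections
$$
\Pi_\pm=\frac12\Big(1\pm\frac{\Gamma\tau_3+i\ep v_1\tau_1}{\omega}\Big).
$$
By (\ref{ward}), $\bM$ decays at the rate $c\la^2$. Kernels built from it may therefore be cut off at the distance $R_0=\frac1{10}\la^{-2}\log^2\la$, with an error smaller than any power of $\la$. They are then defined on the torus, and we use them there without comment.

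The function $\varpi(x)=(2\pi|x|\,|v|^2\varkappa)^{-1}$, with $v$ and $\varkappa$ taken at $p_x$, satisfies $\varpi\,dx=2\pi\rho\,d\mu\,ds$. Hence
\begin{equation}\label{flight}
\la^2\varpi(x)e^{-2\gamma s_x}=qf(x).
\end{equation}

\begin{lemma}\label{free}
One has $\bM(0)=\bm+O_\prec(\la^2)$. For $x\ne0$, one has $\bM=\bM_++\bM_-+O(|x|^{-3/2})$, where
$$
\bM_\pm(x)=\varpi(x)^{1/2}\,e^{\pm i(p_x\cdot x+\la^2m_0s_x+\phi_0)}\,e^{-\omega(p_x)s_x}\;\Pi_\pm(\pm p_x)
$$
and $\phi_0$ is a real constant. If $c_0$ is small enough, then
\begin{equation}\label{qstar}
\la^2\sum_x|\bM(x)|^2\le q_*:=1-\frac\eta{2\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
With $\xi'=\xi-\la^2m_0$, the symbol equals $(\xi'+i\Gamma\tau_3-\ep v_1\tau_1)/(\xi'^2+\omega^2)$. The last term is odd in $p$. Near $\Sigma$, use $\xi'$ as a coordinate, and freeze $\omega$ and the Jacobian at $\xi'=0$. The second term then integrates to $\bm-m_0+O_\prec(\la^2)$. The first differs from $1/\xi'$ by $\omega^2/(\xi'(\xi'^2+\omega^2))$, which becomes odd after freezing. It thus integrates to $m_0+O(\la^2)$.

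For $x\neq0$, the part of the symbol away from $\Sigma$ is uniformly smooth, and contributes $O(|x|^{-2})$. Near $\Sigma$ write
$$
(\xi'\mp i\omega)^{-1}=\pm i\int_0^\infty e^{\mp is\xi}\,e^{(\pm i\la^2m_0-\omega)s}\,ds .
$$
We have $\re\omega\ge c\la^2$, and all derivatives of $\omega$ are $O(\la^2)$. So the last exponential stays bounded under any number of $\partial_p$ and $s\partial_s$. Where $s/|x|$ is small or large, integration by parts in $p$ gives $O((|x|+s)^{-3})$. Elsewhere, rescale $s$ by $|x|$ and apply stationary phase \cite[Theorem 7.7.5]{Hor} to $p\cdot x\mp s\xi(p)$. The only critical point is $(\pm p_x,s_x)$, and its Hessian determinant in $(p,s)$ has modulus $s_x|v|^3\varkappa$. This gives $\bM_\pm$.

Finally, $\Pi_\pm=\frac12(1\pm\tau_3)+O(|\ep|/\gamma)$ and $\omega=\gamma+O(|\ep|)$. By (\ref{flight}), the left side of (\ref{qstar}) is at most $q(1+C|\ep|/\gamma)+O_\prec(\la^2)$. Since $q=1-\eta/\gamma$, this proves (\ref{qstar}).
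\end{proof}

Call a function on $\ZZ^2\setminus\{0\}$ {\em oscillating} if it has the form $O(x)=A(x)e^{\pm2ip_x\cdot x}$, where $A$ is defined on $\RR^2\setminus\{0\}$ and
$$
|A|+|x||\nabla A|\prec|x|^{-1}e^{-c\la^2|x|}.
$$

\begin{lemma}\label{osc}
If $O$ is oscillating, then $\sup_k|\sum_xO(x)e^{ik\cdot x}|\prec\la^{-3/2}$. The operators with kernels $O(x-y)$ and $O(x-y)\otimes u(x,y)\otimes u(x,y)$ have norm $\prec\la^{-3/2}$.
\end{lemma}

\begin{proof}
The region $|x|\le\la^{-3/2}$ contributes $O_\prec(\la^{-3/2})$. Tile the rest by squares of side $l\approx\la^{-1/2}$. The function $p_x\cdot x$ has gradient $p_x$ and Hessian $O(1/|x|)$. So $A$ and $p_x$ can be frozen on each square, with relative error $\la^{1/2}$. The sum over a square then gains a factor $C/(1+ld)$, where $d={\rm dist}(k\pm2p_x,2\pi\ZZ^2)$. The directions with $d\le\delta$ have measure $O(\delta)$, so the average gain is $\prec1/l$. As $\sum|O|\prec\la^{-2}$, this proves the bound on the Fourier transform and on the first operator.

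The second operator has range $R_0$. By covariance it is enough to restrict it to a square of side $4R_0$ around $0$. There the derivatives of $u\otimes u$ of order $j$ are $\prec\la^{2j}$. Hence $u\otimes u$ agrees there with a series $\sum c_{kk'}e^{ik\cdot x}e^{ik'\cdot y}$ with $\sum|c_{kk'}|\prec1$. Each exponential multiplies the first operator by a unitary.
\end{proof}

The products $\bM_\pm\otimes\bM_\pm$ are oscillating. Moreover $\Pi_+(p)\Pi_-(p)=0$ and $p_{-x}=-p_x$ give $\bM_\pm(x)\bM_\mp(-x)=0$. Thus $\bM(x)\bM(-x)$ is a sum of oscillating functions and of a remainder with $\ell^1$ norm $\prec1$. Consequently
\begin{equation}\label{cancel}
\text{convolution with }\bM(x)\bM(-x)\text{ has norm }\prec\la^{-3/2}.
\end{equation}

\subsection{The field at mean field level}

The field is restored by the Peierls substitution $\bN_{xy}=\bM(x-y)\otimes u(x,y)$.

\begin{lemma}\label{peierls}
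One has $\|\bG(0)-\bN\|_2\prec\la$ and $\|\bG(0)-\bN\|_\infty\prec\la^2$. If $\ep=0$ and $|x-y|\le2$, then $(\bG(0)-\bN)_{xy}\prec\la^{5/2}$.
\end{lemma}

\begin{proof}
We have $\bH_0\bN=1+\bE$, where, with $r=x-y$,
$$
\bE_{xy}=-\sum_{|e|=1}(1+i\ep e_1\tau_1)\bM(r+e)\otimes\big(\Omega(r,e)-1\big)u(x,y),
$$
$$
\Omega(r,e)=e^{iB\,r\wedge e/2}\,e^{ia\cdot e}e^{-ia\cdot(r+e)}e^{ia\cdot r}.
$$
Regard $r$ and $e$ as real vectors with $|r|\le2R_0$ and $|e|\le1$. Each derivative of $\Omega$ costs a factor $\prec\la^2$. Also $\Omega=1$ when $r$ and $e$ are collinear. Taylor's formula in $e$ therefore gives
$$
\Omega-1=(r\wedge e)\,\Omega_1(r)+\Omega_2(r,e),\qquad\Omega_1,\Omega_2\prec\la^4,\qquad\nabla_r\Omega_2\prec\la^6 .
$$
The Fourier transform of $\sum_e(r\wedge e)\bM(r+e)$ is
$$
v\wedge\nabla\widehat\bM=-\ep\,(v\wedge\nabla v_1)\,\widehat\bM\tau_1\widehat\bM .
$$
It vanishes for $\ep=0$. In general its $L^2$ norm is $O(\la^{-1})$, like that of $\widehat\bM$. Since also $\ep(\Omega-1)\prec\la^4$, we obtain $\|\bE\|_2\prec\la^3$.

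Now $\bG(0)-\bN=-\bG(0)\bE$. The first bound follows for columns from $\|\bG(0)\|\le C\la^{-2}$, and for rows by covariance. It implies $\|\bG(0)\|_2\prec\la^{-1}$, which gives the second bound. It also gives $(\bG(0)-\bN)_{x0}=-(\bN\bE)_{x0}+O_\prec(\la^4)$. For $\ep=0$,
$$
(\bN\bE)_{x0}=-\sum_{z,e}\bM(x-z)\bM(z+e)\otimes u(x,z)\Omega_2(z,e)u(z,0).
$$
Here $\Pi_\pm$ are constant, so the mixed products $\bM_\pm\bM_\mp$ vanish. For $|x|\le2$, Lemma \ref{free} shows that the summand is $\la^4$ times a sum of oscillating functions of $z$ and of a remainder with $\ell^1$ norm $\prec1$. Lemma \ref{osc} concludes.
\end{proof}

\begin{lemma}\label{drude}
One has $\Delta[\ep^2]F_0\prec\la^{1/2}$.
\end{lemma}

\begin{proof}
Let $M=(K-E-\la^2m_0-i\gamma)^{-1}$ and $\gamma_2=[\ep^2]\Gamma=O(\la^{-2})$. Then
$$
[\ep^2]F_0=-\cT(JMJM^*)+2\gamma_2\im\cT(M),
$$
$$
\cT(JMJM^*)=\gamma^{-1}\im\cT(J^2M)-\tfrac12\cT\big([J,M][J,M]^*\big).
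$$
The holonomy of a plaquette is $1+O(\la^4)$, so $\|[J,K]\|=O(\la^4)$. As $[J,M]=-M[J,K]M$, the last term is $O(\la^2)$.

In $\cT(M)$ and $\cT(J^2M)$, Lemma \ref{peierls} replaces $M$ by its Peierls form with an error $O_\prec(\la^{5/2})$. The results do not depend on the field, because $J^2$ hops along a straight line.
\end{proof}

\section{The ladders at leading order}

Let $\bD$ be block diagonal with $\bD_x=\bG_{xx}-\bm$, and let $\bY=\bG\bD\bG$. It\^o's formula gives
\begin{equation}\label{ito}
d\bG=-\bG\,dV_t\,\bG+\bY\,dt,\qquad\frac{dF_t}{dt}=\frac12\Tr\bm^2-\frac12\EE\Tr\bD_0^2 .
\end{equation}

\begin{lemma}\label{local}
One has $\|\bG(t)-\bG(0)\|_\infty\prec\la$.
\end{lemma}

\begin{proof}
In this proof $|\cdot|$ is the Hilbert--Schmidt norm of a block. Let $R=\bG(t)-\bG(0)$, and stop the process when some $|R_{xy}|$ reaches $1$. Until then $|\bG_{xy}|\le C$, by Lemmas \ref{free} and \ref{peierls}. By (\ref{ward}), the kernel $T_{xy}=\eta_t|\bG_{xy}|^2$ has row and column sums at most $C$, and $T_{xy}\le C\eta_t$.

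Fix an even $k\ge4$, on which the constants may now depend, and put
$$
\Xi=\sum_x|R_{xx}|^k+\eta_t\sum_{x,y}|R_{xy}|^k .
$$
By It\^o's formula and Young's inequality, the drift of $|R_{xy}|^k$ is at most
$$
\frac C{\eta_t}\Big(|R_{xy}|^k+|\eta_t\bY_{xy}|^k+Q_{xy}^{k/2}\Big),\qquad Q_{xy}=\eta_t\sum_z|\bG_{xz}|^2|\bG_{zy}|^2 .
$$

For the second term let $d_x^2=\sum_zT_{xz}|\bD_z|^2$. By (\ref{ward}),
$$
|\eta_t\bY_{xy}|\le Cd_x,\qquad\eta_t\sum_y|\eta_t\bY_{xy}|^2\le Cd_x^2 .
$$
Summed with the weights of $\Xi$, this term is thus at most $C\sum_xd_x^k$. By Jensen's inequality and $|\bD_z|\le|R_{zz}|+\la$, that is at most $C(\Xi+L^2\la^k)$.

For the third term, note that each $|\bG_{xz}|$ is at most $2|\bG(0)_{xz}|$ or $2|R_{xz}|$. The rows and columns of $\bG(0)$ have $\ell^4$ norm $\prec1$. Hence, with a deterministic $\vartheta$ such that $\la\le\vartheta\prec\la$, Jensen's inequality gives
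$$
Q_{xy}^{k/2}\le C\Big(\vartheta^k+\sum_zT_{xz}|R_{zy}|^k+\sum_z|R_{xz}|^kT_{zy}\Big).
$$
In the sum over $x=y$ use $T\le C\eta_t$. In the sum over all $x,y$ use the row and column sums of $T$. The total is at most $C(\Xi+L^4\vartheta^k)$.

Since $\eta_t$ decreases, Gronwall's lemma and (\ref{gron}) give $\EE\,\Xi\prec L^4\la^k$ for the stopped process. Markov's inequality with large $k$ gives the bound at the stopped time. In particular the process is stopped with probability smaller than any power of $\la$.
\end{proof}

Let $\langle x\rangle=1+|x|$ and $g(x)=\langle x\rangle^{-1/2}\langle\la^2x\rangle^{-10}$. Lemmas \ref{free}, \ref{peierls}, \ref{local} and (\ref{ward}) yield
\begin{equation}\label{apriori}
\bG_{xy}\prec g(x-y),\quad\|\bG\|\prec\la^{-2},\quad\bD_x\prec\la,\quad\|\bY\|_\infty\prec\la^{-1},\quad\|\bY\|_2\prec\la^{-2}.
\end{equation}
The weight satisfies
$$
\sum g^2\prec\la^{-2},\qquad\sum g^4\prec1,\qquad\sum g^{1/2}\prec\la^{-7/2},\qquad g^2*g^4\prec g^2 .
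$$
The second of these bounds takes the place of the rhombus rule of \cite{BMR}. With H\"older's inequality it gives, for any function $h$,
\begin{equation}\label{holder}
\sum g^2|h|^2\prec\|h\|_\infty\|h\|_2,\qquad\sum g^3|h|\prec\big(\|h\|_\infty\|h\|_2\big)^{1/2}.
\end{equation}
We also use two standard Gaussian facts. With $\partial_z=\partial/\partial V_t(z)$,
\begin{equation}\label{gauss}
\Var Z\le t\sum_z\EE|\partial_zZ|^2,\qquad\Cov(Z,Z')=t\int_0^1\sum_z\EE\,\partial_zZ(V)\,\partial_zZ'(\tilde V)\,d\theta .
\end{equation}
Here $\tilde V=\theta V+\sqrt{1-\theta^2}\,V'$, and $V'$ is an independent copy of $V=V_t$.

To treat both orientations of a line at once, put
$$
\cG_{xy}=\bG_{xy}\oplus(\bG_{yx})^T,\qquad P_{xy}=\cG_{xy}\otimes\cG_{xy}.
$$
By (\ref{ito}), $d\cG_{xy}\otimes d\cG_{xy}=(P^2)_{xy}\,dt$, where $P^2$ is the square of $P$ as an operator. Define $\Theta_0$ like $P$, with $\bN$ in place of $\bG$. Since $\bM(-x)=\tau_3\bM(x)\tau_3$, the bound (\ref{qstar}) gives $\la^2\|\Theta_0\|_1\le q_*$. Thus the ladder sum
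$$
\Theta=\Theta_t=\Theta_0(1-t\Theta_0)^{-1}
$$
converges, and it solves $d\Theta/dt=\Theta^2$. Moreover $\|\Theta_0\|_2\prec1$ and $\|(1-t\Theta_0)^{-1}\|_1\prec1$. Hence $\|\Theta^2\|_\infty\prec1$, and likewise $\|P^2\|_\infty\prec1$.

\begin{lemma}\label{ladder}
One has $\|\EE P-\Theta\|_1\prec\la^{-3/2}$ and $\sum_y\EE|(P^2-\Theta^2)_{0y}|^2\prec\la^{-7/2}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{decouple}
\sum_y\EE\big|\big(P^2-(\EE P)^2\big)_{0y}\big|\prec\la^{-7/2}.
\end{equation}
Let $A$ stand for any scalar component of the kernel $\cG$, possibly a different one at each occurrence. Then $\partial_zA_{xy}$ is a finite sum of terms $-A_{xz}A_{zy}$. The components of $(P^2)_{0y}$ are finite sums of terms $Z=\sum_xA_{0x}A_{0x}A_{xy}A_{xy}$.

When $\partial_z$ acts on one of the first two factors, it produces $A_{0z}h_z$ with
$$
h_z=\sum_xA_{zx}\,A_{0x}A_{xy}A_{xy}.
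$$
H\"older's inequality gives $\|h\|_\infty\prec1$. The operator bound on the first factor gives $\|h\|_2\prec\la^{-2}(g^2*g^4)(y)^{1/2}\prec\la^{-2}g(y)$. The last two factors of $Z$ are treated symmetrically. By (\ref{holder}) and (\ref{gauss}), $\Var Z\prec g(y)$. So the fluctuations contribute $\sum g^{1/2}\prec\la^{-7/2}$ to (\ref{decouple}).

The remaining part is $\sum_x\Cov(A_{0x}A_{0x},A_{xy}A_{xy})$. By (\ref{gauss}) it is $t$ times a finite sum of averages of terms
$$
\sum_z\big(A_{0z}\tilde A_{zy}\big)\Big(\sum_xA_{0x}A_{zx}\tilde A_{xz}\,\tilde A_{xy}\Big),
$$
where $\tilde A$ is evaluated at $\tilde V$. Apply the Schwarz inequality in $(z,y)$. The first bracket has $\ell^2$ norm $\prec\la^{-2}$. For the second, use the operator bound on $\tilde A_{xy}$. Its squared $\ell^2$ norm is then
$$
\prec\la^{-4}\sum_{x,z}g^2(x)g^4(x-z)\prec\la^{-6}.
$$
This part thus contributes $\la^2\la^{-2}\la^{-3}=\la^{-3}$, and (\ref{decouple}) follows.

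In It\^o's formula for $P$, the terms containing $\bY$ have row sums at most $C\|\bY\|_2\|\bG\|_2\prec\la^{-3}$. Therefore
$$
\frac d{dt}(\EE P-\Theta)=\EE P\,(\EE P-\Theta)+(\EE P-\Theta)\,\Theta+O_\prec(\la^{-7/2})
$$
in the norm $\|\cdot\|_1$, row and column sums being equal by covariance. The initial difference is $\prec1$ by Lemma \ref{peierls}. We have $\|\EE P\|_1\le C/\eta_t$ by (\ref{ward}), and $\int_0^{\la^2}\|\Theta\|_1dt\le-\log(1-q_*)$. Gronwall's lemma gives the first claim.

It follows that $(\EE P)^2$ may be replaced by $\Theta^2$ in (\ref{decouple}). The entries are $\prec1$, so the second claim follows.
\end{proof}

\section{The quartic terms}\label{quartic}

A second use of It\^o's formula gives
\begin{equation}\label{second}
\frac d{dt}\EE\Tr\bD_0^2=\cQ(t)+2\,\EE\Tr\bD_0\bY_{00},\qquad\cQ(t)=\sum_y\EE\Tr(\bG_{0y}\bG_{y0})^2 .
\end{equation}
The bounds (\ref{apriori}) allow both terms to be of order one. We first show that the second is smaller.

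\subsection{The drift}

\begin{lemma}\label{drift}
One has $\EE|\bY_{00}|^2\prec\la^{-3/2}$, and hence $\EE\Tr\bD_0\bY_{00}\prec\la^{1/4}$.
\end{lemma}

\begin{proof}
{\em The variance.} Let $\chi$ be the linear map with
$$
\chi\big((A_1\oplus A_2)\otimes(A_1'\oplus A_2')\big)=A_1A_2'^{\,T}.
$$
Then $\chi\big((P^2)_{0z}\big)=\sum_x\bG_{0x}\bG_{xz}\bG_{zx}\bG_{x0}$, and so
$$
-\partial_z\bY_{00}=\bG_{0z}\bY_{z0}+\bY_{0z}\bG_{z0}+\chi\big((P^2)_{0z}\big).
$$
By (\ref{holder}), the first two terms have squared $\ell^2$ norm $\prec\la^{-3}$. In the third, Lemma \ref{ladder} replaces $P^2$ by $\Theta^2$ at the cost $\la^{-7/2}$.

Write $\Theta^2=\Theta'\Theta_0$ with $\Theta'=\Theta_0(1-t\Theta_0)^{-2}$, so that $\|\Theta'\|_2\prec1$. The components of $\chi((\Theta^2)_{0z})$ are finite sums of components of the row $\Theta'_{0x}$, convolved with components of
$$
\chi\big((\Theta_0)_{xz}\big)=\bM(x-z)\bM(z-x)\otimes1 .
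$$
By (\ref{cancel}), their squared $\ell^2$ norm is $\prec\la^{-3}$. Now (\ref{gauss}) gives $\Var\bY_{00}\prec\la^{-3/2}$.

{\em The mean.} In $\EE\bY_{00}=\sum_z\EE\,\bG_{0z}\bD_z\bG_{z0}$, replace $\bD_z$ by its mean. The result is at most $C|\EE\bD_0|/\eta_t$. By (\ref{gauss}), the error is $t$ times a finite sum of averages of terms
$$
\sum_{z,z'}A_{0z'}A_{z'z}A_{z0}\,\tilde A_{zz'}\tilde A_{z'z},
$$
where $A$ now denotes components of $\bG$. Their expectations are unchanged if the base point $0$ is averaged over the torus. This turns $A_{z0}A_{0z'}$ into $(AA)_{zz'}$, and the sum over $z$ into an average. We have $\|AA\|_\infty\prec\la^{-2}$ and $\|AA\|_2\prec\la^{-3}$. By (\ref{holder}), the error is $\prec\la^2\la^{-5/2}$. Thus
$$
\Big|\frac d{dt}\EE\bD_0\Big|=|\EE\bY_{00}|\le\frac C{\eta_t}|\EE\bD_0|+O_\prec(\la^{-1/2}).
$$
At $t=0$ we have $\bD_0\prec\la^2$. Gronwall's lemma gives $\EE\bD_0\prec\la^{3/2}$, and then $\EE\bY_{00}\prec\la^{-1/2}$.
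\end{proof}

\subsection{Wick's rule}

Let $U_{xy}=\bN_{xy}\otimes\bN_{xy}$. Let $S$ exchange the two tensor factors, so that $\Tr S(A\otimes A')=\Tr AA'$.

\begin{lemma}\label{wick}
One has
$$
\Delta\cQ(t)=\sum_{N\ge3}(N-1)\,t^{N-2}\,\Delta\Tr S(U^N)_{00}+O_\prec(\la^{1/4}).
$$
\end{lemma}

\begin{proof}
The expression $\Tr(\bG_{0y}\bG_{y0})^2$ is a fixed quartic form in $\cG_{0y}$. Let $Q$ be its symmetric polarization, viewed as a bilinear form on tensors of order two. Then $\cQ=\sum_y\EE\,Q(P_{0y},P_{0y})$.

In It\^o's formula for $\cQ$, the terms containing $\bY$ are $\prec\sum g^3|\bY|\prec\la^{-3/2}$ by (\ref{holder}). The second order term is $6\sum_y\EE\,Q((P^2)_{0y},P_{0y})$. By Lemma \ref{ladder} and $\|P\|_2\prec1$, replacing $P^2$ by $\Theta^2$ costs $\la^{-7/4}$. Replacing next $\EE P$ by $\Theta$ costs $\la^{-3/2}$. Since $d\Theta/dt=\Theta^2$, integration in $t$ and Lemma \ref{peierls} give
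\begin{equation}\label{wickrule}
\cQ(t)=3\sum_yQ(\Theta_{0y},\Theta_{0y})-2\sum_y\Tr(\bN_{0y}\bN_{y0})^2+O_\prec(\la^{1/4}).
\end{equation}
The second sum does not depend on the field, since $u(0,y)u(y,0)=1$.

Expand each $\Theta_{0y}$ as a sum over polygons from $0$ to $y$, a polygon with $j$ steps having weight $t^{j-1}$. For the first polygon, let $Z$ be the ordered product of the blocks of $\bN$ along it, and $\check Z$ the product along its reverse. Define $Z'$ and $\check Z'$ likewise for the second. Using the symmetry between the two polygons, $3Q$ becomes the sum of the three pairings
$$
\Tr(Z\check Z\,Z'\check Z')+\Tr(\check ZZ\,\check Z'Z')+\Tr(Z\check Z')^2 .
$$
In the first two, each polygon is retraced at once. The parallel transports cancel, and the field drops out. The third is the flip: it runs twice in the same direction around a closed polygon.

A closed polygon with $N$ steps arises from $N-1$ choices of the vertex $y$. The third pairing therefore sums to $\sum_{N\ge2}(N-1)t^{N-2}\Tr S(U^N)_{00}$. The term $N=2$ does not depend on the field.
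\end{proof}

Combining (\ref{ito}), (\ref{second}) and Lemmas \ref{drift} and \ref{wick}, and integrating twice, we find
\begin{equation}\label{oneloop}
\Delta F_{\la^2}-\Delta F_0=-\sum_{N\ge3}\frac{\la^{2N}}{2N}\,\Delta\Tr S(U^N)_{00}+O_\prec(\la^{4+1/4}).
\end{equation}

\subsection{Evaluation of the flip term}

Let
$$
k(x)=\la^2\big(\bM_+\otimes\bM_-+\bM_-\otimes\bM_+\big)(x),\qquad k(0)=0 .
$$
The phases cancel, and $k$ is smooth on $\RR^2\setminus\{0\}$. The proof of (\ref{qstar}) shows that $\sum|k|$ and $\int|k|$ are at most $q_*$. Let $U'$ be obtained from $U$ by replacing $\bM\otimes\bM$ with $\la^{-2}k$. Lemmas \ref{free} and \ref{osc} give $\|U-U'\|\prec\la^{-3/2}$.

Write $U^N-U'^N$ as a telescoping sum. The kernels are covariant and commute with $S$, so their factors can be permuted cyclically under $\Tr S(\cdot)_{00}$. As $N\ge3$, we can arrange that $U-U'$ is neither first nor last. Bound the two outer factors in $\|\cdot\|_2$, where they are $\prec1$, and the others in operator norm. This gives
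$$
\la^{2N}\big|\Tr S(U^N-U'^N)_{00}\big|\prec N q_*^{N-3}\la^{9/2}.
$$
Since $(1-q_*)^{-1}\prec1$, we may replace $U$ by $U'$ in (\ref{oneloop}). Polygons that wind around a period $L$ have more than $\la^{-90}$ steps and are negligible.

Next we replace the sums over the vertices by integrals. Rounding the vertices to the lattice changes a factor $k(y)$ by at most
$$
C\la^2|y|^{-1}\langle y\rangle^{-1}e^{-c\la^2|y|}.
$$
This is $\prec\la^2$ in both $L^1$ and $L^{3/2}$, while $\|k\|_{L^{3/2}}\le C\la^{4/3}$. The rounding changes $W$ by at most $C\la^2\sum_j\langle\la^2y_j\rangle$. Apply Young's inequality with three factors in $L^{3/2}$ and the others in $L^1$. After summation over $N$, the error is $\prec\la^{4+2/3}$.

Up to $O_\prec(\la^{4+1/4})$, the right side of (\ref{oneloop}) is therefore the analytic function
\begin{equation}\label{cont}
\sum_{N\ge3}\frac1{2N}\sum_{x_N\in\cP}\int T(\ep)\,\big(n-\tr W^2\big)\prod_{j=1}^N\la^2\varpi(y_j)e^{-2\omega(p_{y_j})s_{y_j}}\;dx_1\cdots dx_{N-1}.
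\end{equation}
Here, with $\Pi^j_\pm=\Pi_\pm(\pm p_{-y_j})$,
$$
T(\ep)=\sum_{\varsigma\in\{\pm\}^N}\Tr\big(\Pi^1_{\varsigma_1}\cdots\Pi^N_{\varsigma_N}\,\Pi^1_{-\varsigma_1}\cdots\Pi^N_{-\varsigma_N}\big).
$$

Each $\Pi^j_\pm$ is symmetric of rank one. It equals $\zeta^j_\pm(\zeta^j_\pm)^T$ with
$$
\zeta^j_+=\binom1{\beta_j}+O(\ep^2),\qquad\zeta^j_-=\binom{\beta_j}1+O(\ep^2),\qquad\beta_j=-\frac{i\ep v^j_1}{2\gamma}.
$$
The trace is a product of $2N$ scalar products of consecutive vectors. Such a product is $1+O(\ep^2)$ for equal signs, and $\beta_j+\beta_{j+1}+O(\ep^2)$ for opposite signs.

The sequence $\varsigma_1,\dots,\varsigma_N,-\varsigma_1$ changes sign an odd number of times, and each change occurs twice in the trace. For each $j$, exactly two sequences have their only change between the places $j$ and $j+1$. Hence, with indices modulo $N$,
$$
T(\ep)=-\frac{\ep^2}{2\gamma^2}\sum_{j=1}^N\big(v^j_1+v^{j+1}_1\big)^2+O(\ep^3).
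$$
Since $T$ vanishes to second order, we may put $\omega=\gamma$ when computing $[\ep^2]$ of (\ref{cont}), and use (\ref{flight}). The $N$ terms of $T$ contribute equally, by cyclic symmetry. Reversing the polygon replaces $\tr W^2$ by its complex conjugate, so only the real part matters. Comparison with (\ref{Phi}) shows that $[\ep^2]$ of (\ref{cont}) equals $-2\pi\Phi$.

Cauchy's estimate on the circle $|\ep|=c_0\eta$, together with Lemma \ref{drude} and (\ref{coef}), now gives
$$
\Delta\cT(JGJG^*)=2\pi\Phi+O_\prec(\la^{1/4}).
$$
In the last term of (\ref{kubo}), Lemmas \ref{peierls} and \ref{local} at $\ep=0$ replace $G$ by its Peierls form up to $O_\prec(\la)$. The result does not depend on the field. Thus $\Delta\sigma=\Phi+O_\prec(\la^{1/4})$, and Theorem \ref{main} is proved. \qed

\section{The diffusive limit}\label{diff}

It remains to find the limit of $\Phi$. Measure lengths in units of $1/2\gamma$. Then $f$ is a fixed even density with exponential tails. Its covariance is $2\bar v^2$ times the identity, where $\bar v^2=\int v_1^2d\mu$. With $\nu=1-q\to0$ we have
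$$
L_\phi^2=\frac{\bar v^2}{q\nu},\qquad\Phi=\frac1{2\pi}\sum_{N\ge3}q^NI_N ,
$$
where $I_N$ is the integral in (\ref{Phi}), summed over $x_N$, in the new units.

Since $f^{*3}$ is bounded, the local central limit theorem holds uniformly, and $f^{*j}\le C/j$ for $j\ge3$. In both geometries we shall show that $I_N\le C\nu$, and that $NI_N$ has a limit $I(t)$ as $N\nu\to t>0$. In this section the constants may depend on $\alpha$, $b$ and $w_0$. Dominated convergence then gives
\begin{equation}\label{riemann}
\Phi\longrightarrow\frac1{2\pi}\int_0^\infty e^{-t}I(t)\,\frac{dt}t .
\end{equation}

\subsection{The plane}

In the new units $|a|^2+|B|\le C\nu$. Consider a free walk of $j$ steps from $0$. Its holonomy is $e^{iB\cA}\prod e^{ia\cdot y_i}$, where the signed area satisfies $\EE\cA^2\le Cj^2$. Since $\EE e^{ia\cdot y}=1+O(\nu)$, this holonomy satisfies
\begin{equation}\label{short}
\EE|W-1|^2\le Cj\nu .
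\end{equation}

For a closed polygon, $n-\re\tr W^2\le2n|W-1|^2$. If $N\ge6$, cut the polygon into two halves, each read as a path from $0$. Apply (\ref{short}) to one half and $f^{*j}\le C/j$ to the other. This gives $I_N\le C\nu$. For $N\le5$ the same bound follows from $|W-1|^2\le C\nu\prod\langle y_j\rangle^4$ and Young's inequality.

Now let $N\nu\to t$ and fix a small $\delta>0$. By cyclic symmetry, put the velocity factor on the last two steps. Its mean is $2\bar v^2$. Remove the last $\lfloor\delta N\rfloor$ factors from $W$. By (\ref{short}) and the density bound for the other steps, this changes $NI_N$ by $O(\sqrt{\delta t})$. Integrate out those last steps with the local central limit theorem.

The position, the area and the product $\prod e^{ia\cdot y_i}$ of the remaining steps form a random walk on the product of the Heisenberg group and $U(n)$. After rescaling by $L_\phi$, its increments are exponentials of independent centred variables of size $\sqrt\nu$. By the central limit theorem on Lie groups \cite{SV}, it converges in law to the solution of the corresponding Stratonovich equation at time $(1-\delta)t$. The Gaussian weight of the last steps turns the Brownian motion into a bridge, with total mass $1/(4\pi N\bar v^2)$. Letting $\delta\to0$, we obtain
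$$
I(t)=\frac1{2\pi}\EE\big(n-\re\tr W_t^2\big).
$$
With (\ref{riemann}) this is the first assertion of Theorem \ref{plane}.

For (i), L\'evy's formula for the area $\cA$ of the loop is $\EE e^{2ib\cA}=2bt/\sinh2bt$. Substitute $s=4|b|t$, and use the identity
$$
\int_0^\infty e^{-xs}\Big(\frac1s-\frac1{2\sinh(s/2)}\Big)ds=\psi\big(x+\tfrac12\big)-\log x .
$$
The integrand is positive, so $\Psi>0$.

For (ii), write $W_t=e^{ib\cA}W'$, where $W'$ is the holonomy of $\theta\alpha$. The difference in question is
$$
\frac1{4\pi^2}\int_0^\infty e^{-t}\,\re\EE\big[(1-e^{2ib\cA})\Tr S(W'\otimes W')\big]\frac{dt}t .
$$
The expectation is $O(|b|t)$ uniformly in $\theta$, so it suffices to find its limit for fixed $t$.

Split $\CC^n\otimes\CC^n$ into the invariant vectors and their orthogonal complement ${\cal V}$. By Schur's lemma, the invariant vectors form a symmetric line, the zero space or an antisymmetric line, in the real, complex and quaternionic cases respectively. They contribute $\iota$ to the trace, and hence $\iota\Psi(b)$ to the integral.

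On ${\cal V}$, put $\hat\alpha_j=\alpha_j\otimes1+1\otimes\alpha_j$. By the Feynman--Kac--It\^o formula,
$$
\EE\big[e^{2ib\cA}\,W'\otimes W'\big]=4\pi t\;e^{-t{\cal H}}(0,0),\qquad{\cal H}=\sum_{j=1,2}(\pi_j+\theta\hat\alpha_j)^2,
$$
where the $\pi_j$ are the momenta in the magnetic field $2b$. The Lie algebra is compact, traceless and irreducible, hence semisimple. A common eigenvector of $\hat\alpha_1,\hat\alpha_2$ is therefore invariant, and ${\cal V}$ contains none. By compactness and scaling, $\sum_j(k_j+\theta\hat\alpha_j)^2\ge c\theta^2$ for all $k\in\RR^2$.

Add to the $\pi_j$ auxiliary momenta $\pi'_j$ with the opposite commutator, so that the sums commute and the last inequality applies to them. Taking the expectation in the ground state of $\pi_1'^2+\pi_2'^2$ gives ${\cal H}\ge c\theta^2-2|b|$. The kernel of $e^{-s{\cal H}}$ is dominated by the free heat kernel, so
$$
|e^{-t{\cal H}}(0,0)|\le Ct^{-1}e^{-t(c\theta^2-2|b|)/2}\longrightarrow0 .
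$$
This holds also for $b=0$. So ${\cal V}$ contributes nothing in the limit, and Theorem \ref{plane} is proved. \qed

\subsection{The cylinder}

A polygon ending at $(0,kw)$ has $W=e^{ik\varphi}$, so only the terms $k\neq0$ contribute. Cutting a walk into two halves and using Chebyshev's inequality gives $f^{*N}(x)\le C|x|^{-2}$ for $N\ge6$. For $3\le N\le5$ the same bound follows from Young's inequality.

In the new units $w^2$ is of order $1/\nu$. So the term $k$ of $I_N$ is at most $C\nu/k^2$, and $I_N\le C\nu$. The local central limit theorem gives
$$
I(t)=\frac n{2\pi}\sum_{k\ne0}e^{-k^2w_0^2/4t}\,(1-\cos2k\varphi).
$$
Insert this in (\ref{riemann}) and use $\int_0^\infty e^{-t-x^2/4t}\,dt/t=2K_0(x)$. This proves Theorem \ref{cyl}. \qed

\end{document}
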